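\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{Controllability of the 1D Schr\"odinger equation from almost every dilate of a measurable set of times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the 1-D Schr\"odinger equation is exactly controllable in $H^{-1}$ by a Dirichlet control acting only at the times of $TE$. Here $E\subset(0,1)$ is any set of positive measure, and $T>0$ is any number outside a null set depending on $E$. For states of any higher Sobolev regularity, the control can be taken to be the restriction to $TE$ of a continuous function, analytic to the right of the essential infimum of $TE$. No $T$ is excluded when $E$ is an interval. The proof rests on a weighted inequality for differences of squares. We also bring a hinged beam to rest with a single control on $TE$, again for almost every $T$.
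\end{abstract}

\noindent\emph{Keywords:} Schr\"odinger equation, beam equation, boundary control, measurable sets, analytic controls, divisors.

\section{Introduction}

Exact boundary controllability of the Schr\"odinger equation in $H^{-1}$, with $L^2$ controls acting during a whole time interval, is classical; see Lebeau (1992), Machtyngier (1994), and Komornik and Loreti (2005). More regular controls were built by Littman and Taylor (2007), and by Martin, Rosier and Rouchon (2014, 2018) through flatness. The latter authors drive any state of $L^2(0,1)$ to zero with a control that lies in $L^4(0,T)$ and is Gevrey of a prescribed order $s\in(1,2)$ for $t>0$.

These constructions need an interval of times. For the heat equation a set of times of positive measure is enough (Apraiz et al., 2014). For the Schr\"odinger equation with an \emph{interior} control, such results are due to Burq and Zhu (2025a,b); on the circle they can be obtained from Zygmund's space-time $L^4$ estimate. With a \emph{boundary} control one meets instead the series $\sum a_ne^{in^2t}$, for which the $L^4$ estimate is false: its best constant for $n\le N$ has order $(\log N)^{1/4}$ (Demeter, 2026). The obstacle is not only technical. Boundary controllability from every set of positive measure would imply that the squares form a $\Lambda(2)$ set. This is a weak form of a conjecture of Rudin (1960), and as far as we know it is open.

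In this paper we prove controllability from almost every dilate $TE$ of any set $E$ of positive measure. The theorem of Martin, Rosier and Rouchon is improved in the following ways.
\begin{itemize}
\item For almost every $T$, the control may be confined to $TE$, which can be closed and nowhere dense. Every $T$ is allowed if $\one_E\in H^\varepsilon(\R)$ for some $\varepsilon>0$.
\item For these $T$ the control is bounded, for initial and final states of any Sobolev order greater than $-1$. This includes all finite measures.
\item If $E=(0,1)$, the control for such states is continuous on $[0,T]$ and analytic on $(0,T]$. Thus the endpoint $s=1$ is attained by the control.
\end{itemize}
For null control from $L^2$ and $1<s<2$ we also recover their Gevrey trajectory and its flat parameterization, now with a continuous control. Unlike theirs, our controls are not given by a closed formula.

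The new ingredient is a substitute for the $L^4$ estimate, in which the loss is a weight that is \emph{bounded on average}. Averaging over $T$ then removes the loss. The proof draws on the work of Erd\H os (1960) and Ford (2008) on the multiplication table, and on the $\Delta$ function of Hooley (1979). The other devices are borrowed. Compactness of a Gram matrix off its diagonal goes back to the theory of lacunary series (Zygmund, 1959, Ch.~V), and Burq and Zhu (2025a) also combine compactness with uniqueness for holomorphic functions of time. Truncating and iterating to get bounded functions is the method of de Leeuw, Kahane and Katznelson (1977). The passage to analytic functions follows Whitney (1934).

Section 2 contains the weighted inequality (Proposition \ref{prop1}) and the main result (Theorem \ref{thm1}). Section 3 treats the beam (Theorem \ref{thm2}). Section 4 relates the excluded values of $T$ to Rudin's conjecture.

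We use the following notation. We put $e(t)=e^{2\pi it}$ and $\hat w(\xi)=\int w(t)e(-\xi t)\,dt$. For a sequence $a=(a_n)_{n\ge1}$ we set
\[
|a|_\sigma^2=\sum n^{2\sigma}|a_n|^2,\qquad f_a(t)=\sum a_ne(n^2t),
\]
and $\ell^2_\sigma$ is the space where $|a|_\sigma<\infty$. The space $X^\gamma$ consists of the series $\sum\theta^n\sqrt2\sin(n\pi x)$ with $(\theta^n)\in\ell^2_\gamma$, so that $X^0=L^2(0,1)$ and $X^{-1}=H^{-1}(0,1)$. The number of divisors of $r$ is $\tau(r)$; recall that $\tau(r)\le C_\varepsilon r^\varepsilon$ for all $\varepsilon>0$. A function is Gevrey of order $s$ in $t$ and $s'$ in $x$ on a compact set if $|\partial_t^p\partial_x^q\theta|\le C^{p+q+1}p!^sq!^{s'}$ there.

\section{Controllability of the Schr\"odinger equation}

Consider the system
\begin{equation}\label{S}
\begin{gathered}
i\theta_t+\theta_{xx}=0,\quad (t,x)\in(0,T)\times(0,1),\\
\theta(t,0)=0,\qquad \theta(t,1)=u(t),\qquad \theta(0,\cdot)=\theta_0 .
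\end{gathered}
\end{equation}
For $\theta_0\in X^{-1}$ and $u\in L^2(0,T)$, its solution by transposition has the coefficients
\begin{equation}\label{coef}
\theta^n(t)=e^{-i\pi^2n^2t}\Big(\theta_0^n-i\sqrt2\,\pi(-1)^nn\int_0^tu(t')e^{i\pi^2n^2t'}dt'\Big),
\end{equation}
and it lies in $C([0,T],X^{-1})$ by Bessel's inequality. Put $\lambda=\pi T/2$, and let $v(t)=\overline{u(2t/\pi)}$ on $(0,\lambda)$ and $v=0$ elsewhere. Then $\theta(T,\cdot)=\theta_1$ if and only if
\begin{equation}\label{mom}
\hat v(n^2)=c_n\quad(n\ge1),\qquad\text{where }\ 
\overline{c_n}=\frac{(-1)^n(\theta_0^n-e^{i\pi^2n^2T}\theta_1^n)}{2\sqrt2\,in}.
\end{equation}
Note that $c\in\ell^2_{\gamma+1}$ when $\theta_0,\theta_1\in X^\gamma$.

Let us look for $v$ in the form $wf_a$, with $w$ bounded and compactly supported. Then \eqref{mom} becomes $G_wa=c$, where
\[
(G_wa)_n=\widehat{wf_a}(n^2)=\sum_m\hat w(n^2-m^2)a_m .
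\]
The next proposition estimates this matrix off the diagonal.

\begin{prop}\label{prop1}
There is a sequence $W(r)\ge1$, $r\ge1$, with
\begin{equation}\label{mean}
\sum_{r\le x}W(r)\le Cx,\qquad W(r)\le C_\varepsilon r^\varepsilon\quad(\varepsilon>0),
\end{equation}
such that, for all nonnegative sequences $\omega,a,b$,
\begin{equation}\label{key}
\sum_{n>m\ge1}\omega(n^2-m^2)a_nb_m\le C\Big(\sum_{r\ge1}W(r)\omega(r)^2\Big)^{1/2}|a|_0|b|_0 .
\end{equation}
\end{prop}

\begin{proof}
Let $Q\subset I\times J$ be a set of pairs $(n,m)$ on which $n^2-m^2$ takes each value $r$ at most $R(r)$ times. By the Cauchy--Schwarz inequality,
\begin{equation}\label{box}
\sum_{Q}\omega(n^2-m^2)a_nb_m\le\Big(\sum R\,\omega^2\Big)^{1/2}|a\one_I|_0\,|b\one_J|_0 .
\end{equation}
We shall also use twice that, for an integer $\alpha\ge1$ and $\delta>0$,
\begin{equation}\label{harm}
\sum_{\alpha<\beta\le(1+\delta)\alpha}\frac1\beta\le\delta .
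\end{equation}

For $n>m\ge1$ put $d=n-m$ and $D=n+m$, so that $n^2-m^2=dD$. Define integers $j\ge1$ and $k,l\ge0$ by
\[
2^j\le D<2^{j+1},\qquad 2^k\le d<2^{k+1},\qquad l=j-k .
\]
Then $2^{j-1}\le n<2^{j+1}$. We distinguish two kinds of pairs.

\smallskip\noindent\emph{Pairs with $2^l>(j+1)^2$.}
Here $l\ge3$, so $n$ and $m$ both lie in $[2^{j-2},2^{j+1})$. Cut $[2^j,2^{j+1})$ into $(j+1)^2$ intervals of length $L_j=2^j/(j+1)^2$, and group the pairs according to the interval containing $D$. As $d<2L_j$, both $2n$ and $2m$ are within $2L_j$ of that interval. Hence each group lies in a square $I\times I$, and the sets $I$, for all groups and all $j$, have bounded overlap.

For $x\ge2$ let $\delta_x=4/(\log_2x)^2$. If $r=dD$, then $r<4^{j+1}$, so $(j+1)^{-2}\le\delta_r$. Thus $r$ occurs in any one group at most
\[
W_1(r)=1+\#\{(D,D'):\ D\mid r,\ D'\mid r,\ D<D'\le(1+\delta_r)D\}
\]
times. We put $W_1(1)=1$. Summing \eqref{box} over the groups bounds the contribution of these pairs by the right side of \eqref{key}, with $W_1$ for $W$.

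Write $D=g\alpha$ and $D'=g\beta$ with $\alpha,\beta$ coprime. Then $g\alpha\beta$ divides $r$, and \eqref{harm} gives, for $x\ge2$,
\[
\sum_{x\le r<2x}(W_1(r)-1)\le\sum_{g,\alpha\le2x}\frac{2x\delta_x}{g\alpha}\le Cx .
\]
Also $W_1\le\tau^2$. So $W_1$ satisfies \eqref{mean}.

\smallskip\noindent\emph{Pairs with $2^l\le(j+1)^2$.}
Fix $(j,k)$, and cut $[2^j,2^{j+1})$ into $2^l$ intervals of length $2^k$. Let $R_{j,k}(r)$ be the maximum, over these intervals, of the number of factorizations $r=dD$ with $2^k\le d<2^{k+1}$ and $D$ in the interval. It vanishes for $r<2^{j+k}$. The trivial bound for its sum is $2^{j+k}$, and we need a gain in $l$.

\begin{lem}\label{div}
There are absolute constants $C,\kappa>0$ such that, if $2^l\le(j+1)^2$,
\[
\sum_rR_{j,k}(r)\le C\,2^{j+k-\kappa l}.
\]
\end{lem}

\noindent\emph{Proof of Lemma \ref{div}.}
We may assume that $l$ is large. Put $Z=2^{l/20}$ and $\delta=2^{-l}=Z^{-20}$. Since $k\ge Z^{10}-1-l$, we have $2^k\ge e^{Z^2+Z}$.

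Call an integer \emph{smooth} if all its prime factors are at most $e^Z$, and \emph{rough} if none is. The letter $q$ always denotes a smooth integer. We use two standard estimates:
\begin{align}
\#\{\text{rough integers}\le x\}&\le Cx/Z&&(x\ge e^Z),\label{sieve}\\
\sum_q\tau(q)^Aq^{-1+1/Z}&\le C_AZ^{2^A}&&(A\ge0).\label{euler}
\end{align}
The first is the upper bound sieve (Tenenbaum, 2015, Ch.~III.6). The second follows from Mertens' estimates, since the Euler factor at a prime $p\le e^Z$ equals $1+2^A/p+O_A\big(\frac{\log p}{Zp}+p^{-4/3}\big)$.

Let $\Delta(q)$ be the largest number of divisors of $q$ in an interval $[y,(1+\delta)y]$. Let $\mathcal P(q)$ be the set of pairs $(d',D')$ of rough integers such that
\[
q_1d'<2^{k+1},\qquad q_2D'<2^{j+1}
\]
for some factorization $q=q_1q_2$. Write $r=qr'$ with $r'$ rough. Each factorization counted in $R_{j,k}(r)$ has the form $d=q_1d'$, $D=q_2D'$, with $q_1q_2=q$, $(d',D')\in\mathcal P(q)$ and $d'D'=r'$. Once $D'$ and the interval containing $D$ are fixed, there are at most $\Delta(q)$ choices for $q_2$. Therefore
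\begin{equation}\label{split}
\sum_rR_{j,k}(r)\le\sum_q\Delta(q)\,\#\mathcal P(q).
\end{equation}

Let $\mathcal B$ be the set of $q$ with $q>e^{Z^2}$ or $\Delta(q)\ge2$. In the second case $q=\alpha\beta q'$, with $\alpha,q'$ smooth and $\alpha<\beta\le(1+\delta)\alpha$. By \eqref{harm} and \eqref{euler},
\[
\sum_{q\in\mathcal B}\frac1q\le e^{-Z}\sum_qq^{-1+1/Z}+\delta\Big(\sum_q\frac1q\Big)^2\le CZ^{-18}.
\]
For all $q$ we have $\Delta(q)\le\tau(q)$ and $\#\mathcal P(q)\le4\tau(q)2^{j+k}/q$. So $\mathcal B$ contributes to \eqref{split} at most
\[
4\cdot2^{j+k}\Big(\sum_q\frac{\tau(q)^4}q\Big)^{1/2}\Big(\sum_{q\in\mathcal B}\frac1q\Big)^{1/2}\le C\,2^{j+k}Z^{-1}.
\]

Now let $q\notin\mathcal B$, so that $\Delta(q)=1$. If $2^\mu\le q_1<2^{\mu+1}$, then $d'<2^{k+1-\mu}$ and $D'<2^{j+\mu+2}/q$. Both bounds are at least $2^k/q\ge e^Z$. By \eqref{sieve}, each integer $\mu$ accounts for at most $C2^{j+k}/(qZ^2)$ pairs. The number of $\mu$ that occur is at most
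\[
\min\big(\tau(q),1+\log_2q\big)\le C\big(\tau(q)Zq^{1/Z}\big)^{1/2}.
\]
By \eqref{euler} with $A=1/2$, these $q$ contribute at most $C2^{j+k}Z^{\sqrt2-3/2}$. The lemma follows with $\kappa=(3/2-\sqrt2)/20>0$. \hfill$\square$

\smallskip
For fixed $(j,k)$, the numbers $2n$ and $2m$ are within $2^{k+1}$ of the interval containing $D$, so we again have boxes whose sides have bounded overlap. By \eqref{box}, the pairs of type $(j,k)$ contribute at most
\[
C\Big(\sum R_{j,k}\,\omega^2\Big)^{1/2}|a\one_{[2^{j-1},2^{j+1})}|_0\,|b|_0 .
\]
We sum over $(j,k)$ by the Cauchy--Schwarz inequality, using $\sum(1+l)^{-2}<\infty$. This gives the right side of \eqref{key} with the weight
\[
W_2=\sum_{(j,k):\ 2^l\le(j+1)^2}(1+l)^2R_{j,k}.
\]
By Lemma \ref{div},
\[
\sum_{r\le x}W_2(r)\le C\sum_{l\ge0}(1+l)^22^{-\kappa l}\sum_{j:\ 2^{2j-l}\le x}2^{2j-l}\le Cx .
\]
Moreover $W_2(r)\le(1+\log_2r)^2\tau(r)$. We take $W=W_1+W_2$.
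\end{proof}

We can now state the main result. The control is constrained by a profile $\rho$; the choice $\rho=\one_E$ confines it to $TE$.

\begin{thm}\label{thm1}
Let $\rho\in L^\infty(\R)$ be nonnegative, zero outside $[0,1]$, and not almost everywhere zero. Let $t_0$ be the least point of its essential support. There is a set $\mathcal N\subset(0,\infty)$ of measure zero, which is empty if $\rho\in H^\varepsilon(\R)$ for some $\varepsilon>0$, such that the following holds for all $T\in(0,\infty)\setminus\mathcal N$.
\begin{enumerate}
\item[(i)] For all $\theta_0,\theta_1\in H^{-1}(0,1)$ there is $h\in L^2(0,T)$ such that the solution of \eqref{S} with
\[
u(t)=\rho(t/T)\,h(t)
\]
satisfies $\theta(T,\cdot)=\theta_1$.
\item[(ii)] If $\theta_0,\theta_1\in X^\gamma$ with $\gamma>-1$, then $h$ can be chosen continuous on $[0,T]$ and real analytic on $(t_0T,T]$, with
\[
\|h\|_{L^\infty}\le C(\rho,T,\gamma)\big(\|\theta_0\|_{X^\gamma}+\|\theta_1\|_{X^\gamma}\big).
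\]
\item[(iii)] If $\gamma=0$ and $\rho$ has bounded variation, then $h$ in (ii) can be chosen so that $\theta\in C([0,T],L^2(0,1))$. Suppose in addition that $\theta_1=0$, that $t_0=0$, and that $\rho$ is Gevrey of order $s\in(1,2)$ on $[0,1]$ and vanishes to infinite order at $1$. Then $\theta$ is Gevrey of order $s$ in $t$ and $s/2$ in $x$ on $[\varepsilon,T]\times[0,1]$ for each $\varepsilon\in(0,T)$, and with $y=\theta_x(\cdot,0)$,
\begin{equation}\label{flat}
\theta(t,x)=\sum_{q\ge0}\frac{x^{2q+1}}{(2q+1)!}(-i)^qy^{(q)}(t),\qquad 0<t\le T.
\end{equation}
\end{enumerate}
\end{thm}

A profile of bounded variation lies in $H^{1/4}(\R)$, so (iii) holds for every $T$. The profile $\rho=\one_{(0,1)}$ gives analytic controls. The profile $\exp(-(1-t)^{-1/(s-1)})$ on $[0,1)$ gives all the regularity conclusions of Martin, Rosier and Rouchon (2014), with $u\in C([0,T])$ in place of $u\in L^4(0,T)$.

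\begin{proof}
We first select $T$ and solve \eqref{mom} in $L^2$. We then make the solution bounded, and finally analytic.

\medskip\noindent\textsc{Step 1. Choice of $T$.}\\
For $0<\sigma\le1/100$ define
\[
W_\sigma(r)=W(r)+\sum_{\substack{n^2-m^2=r\\ n>2m\ge2}}\Big(\frac nm\Big)^{2\sigma}+\sum_{n\ge1:\ |n^2-r|\le n^{1-4\sigma}}n^{4\sigma}.
\]
In both sums $n\le2\sqrt r$, and the terms with a given $n$, summed over all $r$, add up to $O(n)$. The last sum has at most two terms. With \eqref{mean} and the divisor bound, this gives
\begin{equation}\label{Ws}
\sum_{r\le x}W_\sigma(r)\le Cx,\qquad W_\sigma(r)\le C_\sigma r^{2\sigma}.
\end{equation}
For a real, bounded, compactly supported function $w$, put
\[
\omega_w(r)=\sup_{|\xi-r|\le1}|\hat w(\xi)| .
\]
We say that $w$ is \emph{$\sigma$-good} if $\sum_{r\ge1}W_\sigma(r)\omega_w(r)^2<\infty$.

\begin{lem}\label{ave}
Let $\varphi$ be real, bounded and compactly supported, and let $w=\varphi(\cdot/\lambda)$. If $V\ge0$ and $\sum_{r\le x}V(r)\le Cx$ for all $x>0$, then $\sum V\omega_w^2<\infty$ for almost every $\lambda>0$. If $\varphi\in H^\sigma(\R)$, then $w$ is $\sigma$-good for every $\lambda>0$.
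\end{lem}

\noindent\emph{Proof of Lemma \ref{ave}.}
The function $\Psi=|\hat\varphi|^2+|\hat\varphi'|^2$ is integrable. For $\lambda\in[\lambda_0,2\lambda_0]$, Sobolev's inequality gives
\[
\omega_w(r)^2\le C(\lambda_0)\int_{-1}^1\Psi(\lambda(r+y))\,dy .
\]
With \eqref{Ws} this proves the second assertion, since $t\varphi\in H^\sigma$ too. For the first one, we integrate in $\lambda$:
\[
\int_{\lambda_0}^{2\lambda_0}\sum_{r\ge2}V(r)\omega_w(r)^2\,d\lambda
\le C\int_0^\infty\Psi(\xi)\sum_{\xi/(3\lambda_0)\le r\le2\xi/\lambda_0}\frac{V(r)}r\,d\xi .
\]
The inner sum is bounded, so the integral is finite. \hfill$\square$

\smallskip
Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. With $\lambda=\pi T/2$, put
\[
w=\rho(\cdot/\lambda),\qquad \chi_k(t)=\chi\big(k(t/\lambda-t_0)\big)\quad(k\ge1).
\]
Each of $w,\chi_1w,\chi_2w,\dots$ is the dilate by $\lambda$ of a fixed nonzero function. By Lemma \ref{ave}, for $T$ outside a null set $\mathcal N$ they are all $\sigma$-good for $\sigma=1/100,1/101,\dots$. If $\rho\in H^\varepsilon$, they are $\sigma$-good for all $T$ and all small $\sigma$, and we take $\mathcal N=\emptyset$.

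From now on we fix $T\notin\mathcal N$ and such a $\sigma$. For (ii) we take $\sigma\le\gamma+1$, so that $c\in\ell^2_\sigma$. Constants may depend on $\rho$, $T$ and $\sigma$.

\medskip\noindent\textsc{Step 2. Square integrable controls.}

\begin{lem}\label{gram}
Let $\psi\ge0$ be $\sigma$-good and not almost everywhere zero, and let $\nu\in\{0,\sigma\}$. On $\ell^2_\nu$, the operator $G_\psi-\hat\psi(0)I$ is compact and $G_\psi$ is invertible.
\end{lem}

\noindent\emph{Proof of Lemma \ref{gram}.}
The first operator is unitarily equivalent to the matrix on $\ell^2_0$ with zero diagonal and entries $(n/m)^\nu\hat\psi(n^2-m^2)$. Remove the finitely many entries with $0<|n^2-m^2|\le r_0$. The remaining entries with $n\le2m$ are bounded by $2\omega_\psi(|n^2-m^2|)$, and we apply Proposition \ref{prop1} on each side of the diagonal. Those with $n>2m$ are estimated in the Hilbert--Schmidt norm, by means of the second term of $W_\sigma$. So the remaining matrix has norm at most
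\[
C\Big(\sum_{r>r_0}W_\sigma(r)\omega_\psi(r)^2\Big)^{1/2},
\]
which tends to $0$ as $r_0\to\infty$. This proves compactness.

If $G_\psi a=0$, then $\int\psi|f_a|^2=0$, so $f_a$ vanishes on a set of positive measure. As $f_a$ belongs to the Hardy space of the circle, it is zero (Rudin, 1987, Theorem 17.18). Since $\hat\psi(0)>0$, the Fredholm alternative shows that $G_\psi$ is invertible. \hfill$\square$

\smallskip
The function $v=wf_a$ with $a=G_w^{-1}c$ solves \eqref{mom}. This proves (i).

\medskip\noindent\textsc{Step 3. Bounded controls.}\\
Write $\M g=(\widehat{wg}(n^2))_{n\ge1}$. Although $w$ may have no Sobolev regularity, $\M g$ has some decay when $g$ is regular.

\begin{lem}\label{spill}
Let $\alpha=2.1\,\sigma$. Then $|\M g|_{2\sigma}\le C\|g\|_{H^\alpha(\R)}$.
\end{lem}

\noindent\emph{Proof of Lemma \ref{spill}.}
Let $N$ be a power of $2$ and $N\le n<2N$. Write $g=g^\flat+g^\sharp$, where $g^\flat$ carries the frequencies $|\xi|\le N^{1-4\sigma}$. Since $\widehat{wg^\flat}=\hat w*\widehat{g^\flat}$,
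\[
|\widehat{wg^\flat}(n^2)|^2\le2\|g\|_{L^2}^2\sum_{r\ge1:\ |n^2-r|\le n^{1-4\sigma}}\omega_w(r)^2 .
\]
Multiplying by $n^{4\sigma}$ and summing over all $n$, we get at most $2\|g\|^2_{L^2}\sum W_\sigma\omega_w^2$. For the other part, Bessel's inequality gives
\[
\sum_{N\le n<2N}n^{4\sigma}|\widehat{wg^\sharp}(n^2)|^2\le CN^{4\sigma-2\alpha(1-4\sigma)}\|g\|_{H^\alpha}^2 .
\]
This is summable over $N$, because $2\alpha(1-4\sigma)\ge4.03\,\sigma$. \hfill$\square$

\begin{lem}\label{bdd}
For each $k$ there is $C_k\ge1$ with the following property. For all $c\in\ell^2_\sigma$ and $\delta>0$, there is a Lipschitz function $g$, supported in $\operatorname{supp}\chi_k$, such that
\[
\|g\|_{L^\infty}\le C_k|c|_\sigma,\qquad |c-\M g|_\sigma<\delta .
\]
\end{lem}

\noindent\emph{Proof of Lemma \ref{bdd}.}
It is enough to obtain an error of at most $1/2$ when $|c|_\sigma=1$. One then repeats the construction finitely many times on the error, and the bounds add up geometrically. In this proof constants may depend on $k$, but not on $c$.

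By Lemma \ref{gram} for $\chi_kw$, there is a finitely supported $a$ with
\[
|a|_\sigma\le C,\qquad |c-\M(\chi_kf_a)|_\sigma\le1/4 .
\]
Write $f_a=\sum_NF_N$, where $N$ runs over the powers of $2$ and $F_N$ contains the terms with $N\le n<2N$. Put $\varepsilon=\sigma/30$. The divisor bound gives the classical estimate
\begin{equation}\label{L4}
\|f_b\|_{L^4(0,1)}\le CM^\varepsilon|b|_0\qquad\text{if }b_n=0\text{ for }n>M;
\end{equation}
see Cilleruelo and Granville (2007, Section 6). Hence $\|F_N\|_{L^4(0,1)}\le CN^{\varepsilon-\sigma}$.

For $A\ge1$ let
\[
P_N=F_N\Big(1-\frac{AN^{-\varepsilon}}{|F_N|}\Big)_+ ,
\]
with $P_N=0$ where $F_N=0$. Then $|F_N-P_N|\le AN^{-\varepsilon}$, and $|P_N|\le|F_N|^{p+1}(AN^{-\varepsilon})^{-p}$ for $p=0,1,2$. Also $P_N$ is a $1$-Lipschitz function of $F_N$. Therefore, on $(0,1)$,
\[
\|P_N\|_{L^{4/3}}\le CA^{-2}N^{5\varepsilon-3\sigma},\quad
\|P_N\|_{L^2}\le CA^{-1}N^{-1.9\sigma},\quad
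\|P_N\|_{H^1}\le CN^2 .
\]

We estimate $\M(\chi_kP_N)$ in $\ell^2_\sigma$ by cutting at $M=N^{5/2}$. By the dual form of \eqref{L4}, the part $n\le M$ has norm at most
\[
CM^{\sigma+\varepsilon}\|P_N\|_{L^{4/3}}\le CA^{-2}N^{-\sigma/4}.
\]
By Lemma \ref{spill} and interpolation, the part $n>M$ has norm at most
\[
CM^{-\sigma}\|P_N\|_{L^2}^{1-\alpha}\|P_N\|_{H^1}^{\alpha}\le CA^{-1/2}N^{-\sigma/10}.
\]
Here we used $\alpha\le0.021$, which gives $-2.5-1.9(1-\alpha)+4.2<-0.1$.

Both bounds are summable over $N$. So we can fix $A$, independently of $c$, such that $\sum_N|\M(\chi_kP_N)|_\sigma\le1/4$. The function $g=\chi_k\sum_N(F_N-P_N)$ is Lipschitz and bounded by $A\sum_NN^{-\varepsilon}$, and $|c-\M g|_\sigma\le1/2$. \hfill$\square$

\medskip\noindent\textsc{Step 4. Analytic controls.}\\
By homogeneity assume $|c|_\sigma=1$, and put $c^1=c$. Given $c^k\in\ell^2_\sigma$, Lemma \ref{bdd} provides $g_k$, supported in $\operatorname{supp}\chi_k$, with
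\[
\|g_k\|_{L^\infty}\le C_k|c^k|_\sigma,\qquad |c^k-\M g_k|_\sigma<2^{-k}/C_{k+1}.
\]
Consider the entire function
\[
H_k(z)=\beta\int g_k(t)e^{-\pi\beta^2(z-t)^2}dt .
\]
On $\R$ it is bounded by $\|g_k\|_{L^\infty}$, and it tends to $g_k$ in $H^1(\R)$ as $\beta\to\infty$. It tends to $0$ uniformly on the sector
\[
S_k=\{z:\ |\operatorname{Im}z|\le\operatorname{Re}z-\lambda t_0-2\lambda/k\},
\]
because $\operatorname{Re}(z-t)^2\ge(\lambda/k)^2$ for $z\in S_k$ and $t\in\operatorname{supp}\chi_k$. By Lemma \ref{spill} we can thus fix $\beta$ so that $|H_k|\le2^{-k}$ on $S_k$ and
\[
c^{k+1}:=c^k-\M H_k\quad\text{satisfies}\quad|c^{k+1}|_\sigma\le2^{-k}/C_{k+1}.
\]

The series $H=\sum H_k$ converges uniformly on $\R$, with $\|H\|_{L^\infty}\le C_1+1$. It also converges locally uniformly in the open sector $|\operatorname{Im}z|<\operatorname{Re}z-\lambda t_0$. So $H$ is continuous on $\R$ and analytic on $(\lambda t_0,\infty)$. Since $c^k\to0$, we have $\M H=c$. Thus $v=wH$ solves \eqref{mom}, and (ii) holds with $h(t)=\overline{H(\pi t/2)}$.

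\medskip\noindent\textsc{Step 5. Regularity of the trajectory.}\\
Let $\rho$ have bounded variation and let $c\in\ell^2_1$. We repeat Step 4 in a stronger norm. (For smooth profiles, the preservation of regularity by the inverse Gram operator is known from Ervedoza and Zuazua (2010).) For $0\le t\le\lambda$ put
\[
\M_tg=\M(g\one_{(0,t)}),\qquad \|g\|_*=\|g\|_{L^\infty}+\sup_t|\M_tg|_1 .
\]
If $g\in H^1(\R)$, then $wg\one_{(0,t)}$ has variation at most $C\|g\|_{H^1}$, so $|(\M_tg)_n|\le C\|g\|_{H^1}n^{-2}$. Hence $\|g\|_*\le C\|g\|_{H^1}$, and $t\mapsto\M_tg$ is continuous into $\ell^2_1$ by dominated convergence.

For the same reason, the matrix of $a\mapsto\M_t(\chi_kf_a)$ has a bounded diagonal and other entries $O(1/|n^2-m^2|)$, uniformly in $t$. Now
\[
\frac nm\cdot\frac1{|n^2-m^2|}\le\frac1{m|n-m|},
\]
and the right side is square summable over $n\ne m$. Also $\|f_a\|_{L^\infty}\le C|a|_1$. It follows that $\|\chi_kf_a\|_*\le C|a|_1$, with $C$ depending on $k$. It also follows that $G_{\chi_kw}$ is a nonzero multiple of the identity plus a compact operator on $\ell^2_1$. Being injective, it is invertible there.

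Taking $g=\chi_kf_a$, with $a$ a finite truncation of $G_{\chi_kw}^{-1}c$, we obtain Lemma \ref{bdd} with $|\cdot|_1$ and $\|\cdot\|_*$ in place of $|\cdot|_\sigma$ and $\|\cdot\|_{L^\infty}$. We run Step 4 with these norms, requiring also that $\|H_k-g_k\|_*\le2^{-k}$. Then $\sum\|H_k\|_*<\infty$, so $t\mapsto\M_tH$ is continuous into $\ell^2_1$. By \eqref{coef}, $\theta\in C([0,T],L^2(0,1))$.

Under the additional assumptions of (iii), $u$ is Gevrey of order $s$ on $[\varepsilon,T]$ and vanishes to infinite order at $T$. Since $\theta(T,\cdot)=0$, formula \eqref{coef} becomes
\[
\theta^n(t)=i\sqrt2\,\pi(-1)^nn\int_0^{T-t}u(t+t')e^{i\pi^2n^2t'}dt' .
\]
So $\theta\in C^\infty([\varepsilon,T],H^{-1})$, and $\|\partial_t^p\theta(t)\|_{H^{-1}}\le C\sup_{[\varepsilon,T]}|u^{(p)}|$. The function $z=\partial_t^p\theta(t,\cdot)$ solves $z_{xx}=-i\partial_t^{p+1}\theta$ with $z(0)=0$ and $z(1)=u^{(p)}(t)$. Using elliptic regularity twice, we get
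\[
\|\partial_t^p\theta(t)\|_{H^3(0,1)}\le C^{p+1}p!^s,\qquad\varepsilon\le t\le T.
\]
Finally $\partial_x^{2q}\partial_t^p\theta=(-i)^q\partial_t^{p+q}\theta$ and $(p+q)!\le2^{p+q}p!\,(2q)!^{1/2}$, which gives the Gevrey estimate. As $s/2<1$, the function $\theta(t,\cdot)$ is the sum of its Taylor series at $0$, and this series is \eqref{flat}.
\end{proof}

\section{Controllability of the beam equation}

Martin, Rosier and Rouchon (2014) apply their theorem to a hinged beam, with two controls acting on all of $(0,T)$. Our method allows a single real control, the bending moment, acting on $TE$. The system is
\begin{equation}\label{B}
\begin{gathered}
\eta_{tt}+\eta_{xxxx}=0,\quad(t,x)\in(0,T)\times(0,1),\\
\eta(t,0)=\eta_{xx}(t,0)=\eta(t,1)=0,\qquad\eta_{xx}(t,1)=u(t),\\
\eta(0,\cdot)=\eta_0,\qquad\eta_t(0,\cdot)=\eta_1 .
\end{gathered}
\end{equation}

\begin{thm}\label{thm2}
Let $E\subset(0,1)$ have positive measure. For almost every $T>0$ the following holds. For all real $(\eta_0,\eta_1)\in H^1_0(0,1)\times H^{-1}(0,1)$ there is a real $u\in L^2(0,T)$, zero outside $TE$, such that the solution of \eqref{B} satisfies $\eta(T,\cdot)=\eta_t(T,\cdot)=0$.
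\end{thm}

\begin{proof}
The quantities $\zeta_n=\dot\eta^n+i\pi^2n^2\eta^n$ satisfy
\[
\dot\zeta_n=i\pi^2n^2\zeta_n+\sqrt2\,\pi(-1)^nnu,\qquad(\zeta_n(0)/n)\in\ell^2_0 .
\]
So, given $c\in\ell^2_0$, we need a real $v\in L^2$, zero outside $\lambda E$, with $\hat v(n^2)=c_n$. It suffices to solve $\hat v(n^2)=c_n$ and $\hat v(-n^2)=\overline{c_n}$ with $v$ complex, and to take the real part. Let $\Sigma=\{\pm n^2:n\ge1\}$. For a bounded measurable set $F$, let $\Gamma_F$ be the operator on $\ell^2(\Sigma)$ with matrix $\hat\one_F(\nu-\nu')$. We show that $\Gamma_{\lambda E}$ is invertible for almost every $\lambda$.

Choose $\delta_j>0$ tending to $0$ with $|E\setminus(E-\delta_j)|\le2^{-j-1}|E|$ for $j\ge1$. Then $E'=E\cap\bigcap_j(E-\delta_j)$ has positive measure. For almost every $\lambda$, the operator $\Gamma_F-|F|I$ is compact for both $F=\lambda E$ and $F=\lambda E'$. Indeed, the blocks where $\nu$ and $\nu'$ have the same sign are covered by Lemmas \ref{ave} and \ref{gram}. The other two blocks are Hilbert--Schmidt, by Lemma \ref{ave} with $V(r)=\#\{(n,m):n^2+m^2=r\}$.

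For such $\lambda$ it remains to prove injectivity. The Hardy space is no longer available, and we use translations, in the spirit of Nazarov (1993). Let $\Gamma_{\lambda E}a=0$. Then $f=\sum a_\nu e(\nu t)$ vanishes almost everywhere on $\lambda E$, so each $f(\cdot+\lambda\delta_j)$ vanishes almost everywhere on $\lambda E'$. Hence all the sequences $(a_\nu e(\nu\lambda\delta_j))_\nu$ lie in the kernel of $\Gamma_{\lambda E'}$, whose dimension $p$ is finite.

If $a$ had $p+1$ nonzero entries, the corresponding columns of the matrix $(e(\nu\lambda\delta_j))_{j,\nu}$ would be linearly dependent. A nonzero trigonometric polynomial would then vanish at all the points $\lambda\delta_j$, which is impossible. So $f$ is a trigonometric polynomial. It vanishes on a set of positive measure, hence $a=0$.
\end{proof}

\section{Exceptional times}

We do not know whether the set $\mathcal N$ can always be taken empty. For part (i) of Theorem \ref{thm1}, the question lies between two statements about the squares. Rudin (1960) conjectured that, for $2<p<4$,
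\begin{equation}\label{Lp}
\|f_a\|_{L^p(0,1)}\le C_p|a|_0 .
\end{equation}
By H\"older's inequality, this would imply the $\Lambda(2)$ property
\begin{equation}\label{L1}
|a|_0\le C\|f_a\|_{L^1(0,1)} .
\end{equation}

\begin{prop}
If \eqref{Lp} holds for some $p>2$, then (i) holds for every profile $\rho$ and every $T>0$. If there is one $T>0$ for which (i) holds with $\rho=\one_E$ for every $E\subset(0,1)$ of positive measure, then \eqref{L1} holds.
\end{prop}

\begin{proof}
Assume \eqref{Lp}. For $w$ supported in $[0,\lambda]$, H\"older's inequality bounds the norm of $G_w$ on $\ell^2_0$ by $C\|w\|_{L^{p/(p-2)}}$. Approximating $w$ by smooth nonnegative functions, we see that $G_w-\hat w(0)I$ is compact. The rest of Step 2 is unchanged.

Now suppose that \eqref{L1} fails. Then there are sequences $a^k$ with $|a^k|_0=1$ and $f_{a^k}\to0$ in $L^1(0,1)$. Along a subsequence, $f_{a^k}\to0$ almost everywhere on $\R$. By Egorov's theorem, the convergence is uniform on $\lambda E$ for some $E\subset(0,1)$ of positive measure. So the map $a\mapsto f_a$ from $\ell^2_0$ to $L^2(\lambda E)$ is not bounded below. Its adjoint $v\mapsto(\hat v(n^2))$ is therefore not onto, and by \eqref{mom} statement (i) fails for $\rho=\one_E$.
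\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Apraiz, J., Escauriaza, L., Wang, G., and Zhang, C. (2014). Observability inequalities and measurable sets. \emph{J. Eur. Math. Soc.} 16, 2433--2475.

Burq, N. and Zhu, H. (2025a). Observability of Schr\"odinger propagators on tori in rough settings. arXiv:2509.23965.

Burq, N. and Zhu, H. (2025b). Resolvent bounds imply observability from measurable time sets for Schr\"odinger equations. arXiv:2510.24517.

Cilleruelo, J. and Granville, A. (2007). Lattice points on circles, squares in arithmetic progressions and sumsets of squares. In \emph{Additive Combinatorics}, CRM Proc. Lecture Notes 43. arXiv:math/0608109.

de Leeuw, K., Kahane, J.-P., and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. \emph{C. R. Acad. Sci. Paris} 285, A1001--A1003.

Demeter, C. (2026). Sharp $\Lambda(4)$ for squares. arXiv:2612.12411.

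Erd\H os, P. (1960). An asymptotic inequality in the theory of numbers. \emph{Vestnik Leningrad. Univ.} 15, 41--49.

Ervedoza, S. and Zuazua, E. (2010). A systematic method for building smooth controls for smooth data. \emph{Discrete Contin. Dyn. Syst. Ser. B} 14, 1375--1401.

Ford, K. (2008). The distribution of integers with a divisor in a given interval. \emph{Ann. of Math.} 168, 367--433.

Hooley, C. (1979). On a new technique and its applications to the theory of numbers. \emph{Proc. London Math. Soc.} 38, 115--151.

Komornik, V. and Loreti, P. (2005). \emph{Fourier Series in Control Theory}. Springer.

Lebeau, G. (1992). Contr\^ole de l'\'equation de Schr\"odinger. \emph{J. Math. Pures Appl.} 71, 267--291.

Littman, W. and Taylor, S. (2007). The heat and Schr\"odinger equations: boundary control with one shot. \emph{Contemp. Math.} 426, 293--305.

Machtyngier, E. (1994). Exact controllability for the Schr\"odinger equation. \emph{SIAM J. Control Optim.} 32, 24--34.

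Martin, P., Rosier, L., and Rouchon, P. (2014). Controllability of the 1D Schr\"odinger equation by the flatness approach. arXiv:1404.0814.

Martin, P., Rosier, L., and Rouchon, P. (2018). Controllability of the 1D Schr\"odinger equation using flatness. \emph{Automatica} 91, 208--216.

Nazarov, F. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5(4), 3--66.

Rudin, W. (1960). Trigonometric series with gaps. \emph{J. Math. Mech.} 9, 203--227.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Tenenbaum, G. (2015). \emph{Introduction to Analytic and Probabilistic Number Theory}, 3rd ed. Amer. Math. Soc.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 63--89.

Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge Univ. Press.

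\endgroup
\end{document}
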